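# Joint Sparsity with Correlated Measurement Matrices: The Exact Value of Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_2/\ell_1$-recovery of $d$ vectors with common support when each vector is measured through its own Gaussian matrix and these matrices are correlated, as for a modality that drifts over time. We find the exact phase transition for every correlation across time and for arbitrary signals. The signals enter only through a $d\times d$ matrix $C$. For one common measurement matrix the threshold is a function of the eigenvalues of $C$, and for independent matrices it is the same function of the diagonal of $C$. Time variation never raises the threshold. It lowers it strictly if and only if two correlated signals are measured through matrices that differ by more than a sign. No jointly Gaussian coupling outperforms independent matrices, and permuting the columns of a single matrix does equally well. The same thresholds govern stability under bounded noise.

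## I. Introduction

In the multiple measurement vector (MMV) problem [2], [3], vectors $x^{(0)},\dots,x^{(d-1)}\in\mathbb R^n$ with a common support are observed through one matrix. Heckel and Bölcskei [1] studied the generalized (GMMV) problem
$$y^{(i)}=A^{(i)}x^{(i)}+e^{(i)},\qquad i=0,\dots,d-1,\tag{1}$$
in which the known matrices $A^{(i)}\in\mathbb R^{m\times n}$ may differ. For signals with i.i.d. entries, their recovery conditions need to hold only on average over $i$. They concluded that diversity in the matrices does no harm and typically helps, and they illustrated this by permuting the columns of a single matrix.

That conclusion compares sufficient conditions, and it concerns independent signals. In measurements taken over time, successive signals tend to resemble each other, and so do successive matrices. We therefore ask how many measurements a given amount of variation in the matrices saves, whether the saving can be negative, and which kind of variation is best. We answer these questions for Gaussian matrices.

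*Contributions:* We determine the phase transition of $\ell_2/\ell_1$-minimization for every correlation matrix $R$ of the $A^{(i)}$ (Theorem 1). We prove that a common matrix is the worst choice of $R$ and characterize when variation helps strictly (Theorem 2). We then show that independence is optimal among all jointly Gaussian couplings, and that the permutation construction of [1] attains the optimum (Theorem 3). The results are asymptotic, with $d$ fixed.

The closest earlier comparison comes from [7] and [8], which treat noisy support recovery with a common matrix and with independent matrices, respectively, on the scale $m\asymp s\log(n-s)$, where $s$ is the sparsity. Hannak et al. [9] study these two cases for Bayesian message passing, and diagonalize the problem when the matrix is common. To our knowledge, the threshold for general $R$ and the comparisons proved here are new.

The usual tool for sharp thresholds is Gordon's inequality [10], [11]. It has been extended to independent matrices [12], and convex problems with one common matrix have been treated by message passing [13]. To handle arbitrary Gaussian dependence, we prove a decoupling lemma by Gaussian integration by parts. The use of second-order Stein identities for convex estimators is due to Bellec and Zhang [14], and passing from approximate dual certificates to exact recovery is standard, see, e.g., [15].

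*Notation:* An $n\times d$ matrix $X$ has columns $x^{(i)}$ and rows $x_l\in\mathbb R^d$, and $\|X\|_{2,1}=\sum_l\|x_l\|$. Unmarked norms are Euclidean or Frobenius, $\langle\cdot,\cdot\rangle$ is the corresponding inner product, and $\circ$ is the entrywise product. We write $\operatorname{eig}(C)$ for the vector of decreasingly ordered eigenvalues and $\operatorname{diag}(C)$ for the vector of diagonal entries. A vector used in place of a $d\times d$ matrix stands for the diagonal matrix. The unit ball of $\mathbb R^d$ is $\mathcal B$, $G\sim\mathcal N(0,I_d)$, and $\operatorname{dist}_M^2(z,\mathcal K)=\min_{f\in\mathcal K}(z-f)^TM(z-f)$. "With high probability" means with probability tending to $1$.

## II. Problem formulation

In the noiseless case we recover $X$ through
$$(\mathrm{LOPT})\qquad\text{minimize }\|\tilde X\|_{2,1}\quad\text{subject to }A^{(i)}\tilde x^{(i)}=y^{(i)}\text{ for all }i,$$
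and in the noisy case through
$$(\mathrm{POPT})\qquad\text{minimize }\tfrac12\sum_i\|y^{(i)}-A^{(i)}\tilde x^{(i)}\|^2+\gamma\|\tilde X\|_{2,1}.$$

The signals are deterministic. Let $\mathcal S=\{l:x_l\neq0\}$, $s=|\mathcal S|$, and $u_l=x_l/\|x_l\|$ for $l\in\mathcal S$. We let $n\to\infty$ with
$$\frac sn\to\varepsilon\in(0,1),\qquad\frac mn\to\delta\in(0,1),\qquad\frac1s\sum_{l\in\mathcal S}u_lu_l^T\to C.$$
Thus $C\succeq0$ and $\operatorname{tr}C=1$. We call signals $i\ne j$ *correlated* if $C_{ij}\ne0$.

**Definition 1.** The matrices $A^{(0)},\dots,A^{(d-1)}$ form a *Gaussian family* if they are jointly Gaussian and each has i.i.d. $\mathcal N(0,1)$ entries. The family is

- *$R$-correlated* if the vectors $(A^{(i)}_{kl})_i$ are i.i.d. $\mathcal N(0,R)$ over $(k,l)$, where $R\succeq0$ has unit diagonal;
- *columnwise independent* if, for all but $o(n)$ indices $l$, the $l$th columns of the $d$ matrices are independent.

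The MMV case is $R=\mathbf 1\mathbf 1^T$, independent matrices correspond to $R=I$, and Gauss–Markov drift to $R_{ij}=\rho^{|i-j|}$.

**Definition 2.** LOPT has *threshold* $\delta_0$ if, with high probability, $X$ is its unique solution when $\delta>\delta_0$ and is not a solution when $\delta<\delta_0$.

## III. Review of worst-case and Gaussian recovery results

For specific matrices, diversity can hurt. Let the kernels of $A^{(0)}$ and $A^{(1)}$ be spanned by $(5,0,2,2,2)$ and $(0,5,2,2,2)$, respectively. Since $5<6$, LOPT recovers every pair supported on $\{0,1\}$ if either matrix is used for both signals. If each signal has its own matrix, it fails on $x^{(0)}=(5,0,0,0,0)$, $x^{(1)}=(0,5,0,0,0)$: subtracting the kernel vectors lowers the cost from $10$ to $6\sqrt2$. A comparison theorem must therefore use the distribution of the matrices.

If a single dense $md\times nd$ Gaussian matrix acts on all signals jointly, the threshold is [5], [6]
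$$\delta_d(\varepsilon)=\min_{\tau\ge0}\frac1d\Big[\varepsilon(d+\tau^2)+(1-\varepsilon)\,\mathbb E(\|G\|-\tau)_+^2\Big].$$
For $d=1$ this is the Donoho–Tanner threshold [4]. The formula does not involve $C$, and it does not cover the block-diagonal model (1).

## IV. Main results

We begin with exact recovery and then turn to noise. The proofs are in the appendices.

### A. Recovery in the noiseless case

For $d\times d$ matrices $\Sigma,M\succeq0$ and $W\succ0$, define
$$\phi(\Sigma,M)=\mathbb E\operatorname{dist}_M^2(\Sigma^{1/2}G,\mathcal B),\qquad D(\Sigma,M)=\varepsilon\langle M,\Sigma+C\rangle+(1-\varepsilon)\phi(\Sigma,M),$$
$$M_R(W)=\big(R\circ(R\circ W)^{-1}\big)^{-1}.$$
The inverses exist by the Schur product theorem.

**Theorem 1.** For an $R$-correlated family, LOPT has threshold
$$\delta^*(R,C)=\sup_{W\succ0}\ \inf_{\Sigma\succeq0,\ \Sigma\ne0}\frac{D(\Sigma,M_R(W))}{\langle W,\Sigma\rangle}.\tag{2}$$

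To compare different $R$, define for probability vectors $c\in\mathbb R^d$ the symmetric function
$$\Psi(c)=\sup_{\nu\in(0,\infty)^d}\ \inf_{p\in[0,\infty)^d,\ p\ne0}\frac{\varepsilon\langle\nu,p+c\rangle+(1-\varepsilon)\phi(p,\nu)}{\langle\nu,p\rangle}.\tag{3}$$

**Theorem 2.** For all $R$ and $C$,
$$\Psi(\operatorname{diag}C)\ \le\ \delta^*(R,C)\ \le\ \Psi(\operatorname{eig}(R\circ C))\ \le\ \Psi(\operatorname{eig}C).\tag{4}$$
The left end equals $\delta^*(I,C)$ and the right end equals $\delta^*(\mathbf 1\mathbf 1^T,C)$. Moreover, $\delta^*(R,C)<\delta^*(\mathbf 1\mathbf 1^T,C)$ if and only if there are $i,j$ with $C_{ij}\neq0$ and $|R_{ij}|<1$.

*Gains due to diversity:* Theorem 2 shows that time variation never hurts, and that its benefit comes entirely from correlation between the signals. If the nonzero entries are i.i.d. and symmetric, as in the Gaussian and Rademacher models of [1], then $C=I/d$ and all $R$ have the same threshold. This is compatible with [1], where the gain comes from averaging good and bad matrices. On a fixed support, large Gaussian matrices leave nothing of that kind to average.

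The size of the gain is easiest to read off for very sparse signals.

**Corollary 1.** As $\varepsilon\to0$,
$$\frac{\delta^*(R,C)}{2\varepsilon\log(1/\varepsilon)}\to\kappa(R,C):=\sup_{W\succ0}\frac{\langle M_R(W),C\rangle}{\operatorname{tr}W}.$$
For $d=2$, $x^{(0)}=x^{(1)}$, and $R_{01}=\rho$, we have $\kappa=1/(1+\sqrt{1-\rho^2})$.

For a common matrix, $\kappa$ is the largest eigenvalue of $C$. For independent matrices, it is the largest diagonal entry. These are the quantities found in [7] and [8], and for identical signals they differ by a factor of $d$. The square root shows that a little variation goes a long way. In the example, $\rho=0.9$ saves about $30\%$ of the measurements, against $50\%$ for full independence.

*The best kind of diversity:* The matrices could also be coupled by sharing rows, or by permuting or rotating columns, possibly with knowledge of $X$. None of this improves on independence.

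**Theorem 3.** For every Gaussian family, if $\delta<\Psi(\operatorname{diag}C)$, then with high probability $X$ is not a solution of LOPT. For every columnwise independent Gaussian family, LOPT has threshold $\Psi(\operatorname{diag}C)$.

As in [1], let the $A^{(i)}$ be independent uniform column permutations of one matrix, here a standard Gaussian one. Given the permutations, they form a Gaussian family. The expected number of indices at which two of the permutations agree is at most $\binom d2$, so this construction is optimal. Distinct cyclic shifts of the columns are optimal too.

### B. The noisy GMMV problem

**Theorem 4.** Consider an $R$-correlated or columnwise independent Gaussian family. If $\delta$ exceeds its threshold, there is a constant $c$, independent of $n$, such that the following holds with high probability. For all $\gamma>0$, $\sigma\ge0$, and all noise vectors with $\sum_i\|e^{(i)}\|^2\le\sigma^2$, every solution of POPT satisfies
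$$\|\tilde X-X\|\le c\,\frac{(\sigma+\gamma)^2}{\gamma\sqrt n}.$$
If $\delta$ is below the threshold, then with high probability the solutions of POPT for zero noise are bounded away from $X$, uniformly in $\gamma$.

Above the threshold, $\gamma=\sigma$ thus gives an error proportional to the noise level. We do not know whether Theorems 1–4 extend to non-Gaussian entries, or whether $\delta^*(R\circ R',C)\le\delta^*(R,C)$ for all correlation matrices $R,R'$.

## Appendix A: Proofs of Theorem 2 and Corollary 1

Write $N=R\circ W$ and $M=M_R(W)$. Let $r_i$ be unit vectors with Gram matrix $R$. Constrained least squares gives
$$z^TMz=\min\Big\{\sum_{i,j}N_{ij}\langle b_i,b_j\rangle:\ \langle b_i,r_i\rangle=z_i\text{ for all }i\Big\}.$$
Hence $M_R$ is concave in the semidefinite order, and $b_i=z_ir_i$ yields
$$M\preceq R\circ N.\tag{5}$$
The function $D$ is concave and nondecreasing in $M$, so $D(\Sigma,M_R(W))$ is concave in $W$. By Jensen's inequality, $D$ is nondecreasing in $\Sigma$.

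**Lemma 1.** Let $M\succ0$, $K_\omega=(I+\omega M^{-1})^{-2}$, and $\Phi(Y)=\mathbb E(G^TYG-1)_+$. Then
$$\phi(\Sigma,M)=\int_0^\infty\Phi(K_\omega^{1/2}\Sigma K_\omega^{1/2})\,d\omega.\tag{6}$$
Consequently, $\phi$ is convex in $\Sigma$. For positive vectors $\nu$, we have $\phi(\Sigma,\nu)\ge\phi(\operatorname{diag}\Sigma,\nu)$, and $p\mapsto\phi(p,\nu)$ is strictly convex on $[0,\infty)^d$.

*Proof.* Lagrange duality gives
$$\operatorname{dist}_M^2(g,\mathcal B)=\max_{\omega\ge0}\big[\omega\,g^TM(M+\omega I)^{-1}g-\omega\big].$$
The bracket vanishes at $0$ and has nonincreasing derivative $g^TK_\omega g-1$. Its maximum is therefore $\int_0^\infty(g^TK_\omega g-1)_+d\omega$. Since $\Phi$ depends only on the spectrum, and $\Sigma^{1/2}K_\omega\Sigma^{1/2}$ and $K_\omega^{1/2}\Sigma K_\omega^{1/2}$ have the same spectrum, (6) follows.

As $\Phi$ is convex, so is $\phi(\cdot,M)$. Averaging over sign changes of the coordinates gives the inequality. If $p\neq p'$, then $G^TK_\omega pG-1$ and $G^TK_\omega p'G-1$ have opposite signs with positive probability, which gives strict convexity. ∎

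Let $g=p^{1/2}G$, and let $f$ be its nearest point in $\mathcal B$ in the metric $\nu$. Then $f_a=g_a\nu_a/(\nu_a+\omega)$, where $\omega=0$ if $\|g\|\le1$, and otherwise $\omega$ is determined by $\|f\|=1$. For $p_a>0$,
$$\partial_{p_a}\phi(p,\nu)=\frac{\nu_a}{p_a}\mathbb E[g_a(g_a-f_a)]\le\nu_a\,\mathrm P[\|g\|>1].\tag{7}$$
The inequality follows by Gaussian integration by parts, since $g_a-f_a$ is $1$-Lipschitz in $g_a$ and vanishes on $\mathcal B$.

**Lemma 2.** If the entries of $\nu$ are nonincreasing, the infimum in (3) can be restricted to nonincreasing $p$.

*Proof.* Let $p$ minimize $\phi(\cdot,\nu)$ for a given value of $\langle\nu,p\rangle$. Suppose that $\nu_a\ge\nu_b$ but $p_a<p_b$. Increase $p_a$ at rate $1/\nu_a$ and decrease $p_b$ at rate $1/\nu_b$ until they are equal. By strict convexity, the derivative of $\phi$ along this path is positive at the end point. By (7), this means $\mathbb E[g_af_a-g_bf_b]<0$ there.

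At that point, write
$$(|g_a|,|g_b|)=r(\cos\alpha,\sin\alpha),\qquad(|f_a|,|f_b|)=\varrho(\cos\beta,\sin\beta).$$
Since $\nu_a\ge\nu_b$, we have $\beta\le\alpha$, and so
$$g_af_a-g_bf_b=r\varrho\cos(\alpha+\beta)\ge r\varrho\cos2\alpha.$$
Condition on $r$ and the other coordinates of $g$. Then $\alpha$ is uniform on $[0,\pi/2]$. If $\|g\|\le1$, then $\varrho=r$. Otherwise, the root $\omega$ of $\sum_jg_j^2\nu_j^2/(\nu_j+\omega)^2=1$ is nonincreasing in $\alpha$, and hence so is
$$\varrho^2=1-\sum_{j\ne a,b}g_j^2\nu_j^2/(\nu_j+\omega)^2.$$
In both cases, pairing $\alpha$ with $\pi/2-\alpha$ shows that $\varrho\cos2\alpha$ has nonnegative conditional mean. This is a contradiction. ∎

*The first inequality in (4).* Diagonal $W$ satisfy $M_R(W)=W$. Restrict (2) to these and apply Lemma 1.

*The second inequality in (4).* Let $\prec_w$ denote weak majorization. We use the following facts about positive semidefinite matrices and nonnegative vectors [16], [17].

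1. $\operatorname{eig}(R\circ Y)$ is majorized by $\operatorname{eig}Y$.
2. Applying a convex function entrywise turns majorization into weak majorization.
3. $\operatorname{eig}(K^{1/2}\Sigma K^{1/2})\prec_w\operatorname{eig}K\circ\operatorname{eig}\Sigma$.
4. The relation $\prec_w$ is preserved by entrywise products of nonincreasing vectors. Symmetric, convex, nondecreasing functions are monotone with respect to it.

Fix $W$ and write $N=O\nu O^T$, with $O$ orthogonal and $\nu=\operatorname{eig}N$. For nonincreasing $p\ne0$, put $\Sigma=R\circ(OpO^T)$. Then $\langle W,\Sigma\rangle=\langle\nu,p\rangle$. By (5) and Facts 1, 3, and 4,
$$\langle M,C\rangle\le\langle N,R\circ C\rangle\le\langle\nu,\operatorname{eig}(R\circ C)\rangle,\qquad\langle M,\Sigma\rangle\le\langle N,R\circ\Sigma\rangle\le\langle\nu,p\rangle.$$
Since $M^{-1}=R\circ N^{-1}$, Facts 1 and 2 give $\operatorname{eig}K_\omega\prec_wk$, where $k_a=(1+\omega/\nu_a)^{-2}$. Both $k$ and $p$ are nonincreasing, so
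$$\operatorname{eig}(K_\omega^{1/2}\Sigma K_\omega^{1/2})\prec_wk\circ p.$$
Now (6) and Fact 4 yield $\phi(\Sigma,M)\le\phi(p,\nu)$. Taking the infimum over $p$ and using Lemma 2 proves the inequality. In particular, $\delta^*(I,C)=\Psi(\operatorname{diag}C)$.

In (3), choose $p$ supported on a largest coordinate of $\nu$. This shows $\Psi\le\delta_1(\varepsilon)<1$. Together with the choice $W=I$ in (2), we obtain $\varepsilon\le\delta^*<1$.

**Lemma 3.** There is $\Sigma^*\succeq0$ such that $D(\Sigma^*,M_R(W))\le\delta^*\langle W,\Sigma^*\rangle$ for all $W\succ0$.

*Proof.* Fix $\delta'\in(\delta^*,1)$ and set $F_W(\Sigma)=D(\Sigma,M_R(W))-\delta'\langle W,\Sigma\rangle$. Suppose finitely many of the convex inequalities $F_{W_j}<0$ have no common solution. Then some convex combination $\sum_j\alpha_jF_{W_j}$ is nonnegative everywhere [18]. Concavity in $W$ gives $F_{\sum\alpha_jW_j}\ge0$, contradicting $\delta'>\delta^*$.

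The closed sets $\{F_W\le0\}$ thus have the finite intersection property. The set for $W=I$ is bounded, because $D(\Sigma,I)^{1/2}\ge(\operatorname{tr}\Sigma)^{1/2}-1$. Their intersection is therefore nonempty and compact. Let $\delta'\downarrow\delta^*$. ∎

*The third inequality in (4).* For a number $\delta'$, set
$$F(p,\nu,c)=\varepsilon\langle\nu,c\rangle-(\delta'-\varepsilon)\langle\nu,p\rangle+(1-\varepsilon)\phi(p,\nu).$$
Lemma 3 for $R=I$, Lemma 1, and continuity in $\nu$ show that
$$\Psi(c)\le\delta'\iff\text{there is }p\ge0\text{ with }F(p,\nu,c)\le0\text{ for all }\nu\ge0.\tag{8}$$
As $F$ is convex in $(p,c)$, the sublevel sets of $\Psi$ are convex. By Fact 1, $\operatorname{eig}(R\circ C)$ is a convex combination of permutations of $\operatorname{eig}C$, and the inequality follows.

*Strictness.* We claim that if $\bar c=\sum_k\alpha_kc^k$ is a convex combination with positive weights and $\Psi(c^k)\le\Psi(\bar c)=:\delta'$ for all $k$, then all $c^k$ coincide.

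Take a limit point $\nu$ of a maximizing sequence in (3) for $\bar c$, normalized to have sum $1$. Then $F(\cdot,\nu,\bar c)\ge0$. Let $p^k$ be given by (8) for $c^k$. We have
$$0\ge\sum_k\alpha_kF(p^k,\nu,c^k)=\sum_k\alpha_kF(p^k,\nu,\bar c)\ge0,$$
so all terms vanish. Thus $p^k$ minimizes $F(\cdot,\nu,\bar c)$, and $\nu$ maximizes $F(p^k,\cdot,c^k)$.

Let $\mathcal I$ be the support of $\nu$. By strict convexity, $p^k_{\mathcal I}$ does not depend on $k$. The function $\phi$ is differentiable in $\nu_{\mathcal I}$, because the nearest point $f_{\mathcal I}$ is unique. The equations $\partial_{\nu_a}F=0$, $a\in\mathcal I$, then show that $c^k_{\mathcal I}$ does not depend on $k$ either.

Now let $b\notin\mathcal I$, $g=(p^k)^{1/2}G$, and $\Omega=\{\|g_{\mathcal I}\|>1\}$. Increasing a coordinate $p^k_a$, $a\in\mathcal I$, cannot decrease $F$. Hence (7), applied in $\mathbb R^{\mathcal I}$, gives
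$$\delta'-\varepsilon\le(1-\varepsilon)\mathrm P[\Omega].$$
Raise $\nu_b$ from $0$ to $h$, and let $f^h$ be a nearest point in the new metric. Since $F$ cannot increase,
$$\varepsilon c^k_b-(\delta'-\varepsilon)p^k_b+(1-\varepsilon)\mathbb E(g_b-f_b^h)^2\le0.$$
On $\Omega$, $f^h_{\mathcal I}$ tends to a unit vector as $h\downarrow0$, so $f^h_b\to0$. By Fatou's lemma, the expectation has limit inferior at least $p_b^k\,\mathrm P[\Omega]$. Therefore $c^k_b=0$, and the claim is proved.

Equality in the third inequality of (4) thus forces $\operatorname{eig}(R\circ C)=\operatorname{eig}C$. Comparing Frobenius norms, $|R_{ij}|=1$ whenever $C_{ij}\ne0$.

Conversely, suppose this condition holds. The relation $|R_{ij}|=1$ is an equivalence, and $C$ is block diagonal with respect to its classes. On matrices with this block structure, entrywise multiplication by $R$ is conjugation by a diagonal sign matrix, so $M_R(W)=W$. Restrict (2) to those $W$ that are diagonal in a blockwise eigenbasis of $C$. Lemma 1 gives $\delta^*(R,C)\ge\Psi(\operatorname{eig}C)$. This covers $R=\mathbf 1\mathbf 1^T$ and completes the proof of Theorem 2. ∎

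*Proof of Corollary 1.* By (5), $\operatorname{tr}M\le\operatorname{tr}W$. The choice $\Sigma=\tau^{-2}I$ gives
$$\delta^*\le\varepsilon(1+\tau^2\kappa)+\mathbb E(\|G\|-\tau)_+^2.$$
Taking $\tau^2=(2+\eta)\log(1/\varepsilon)$, with $\eta>0$ arbitrary, yields the upper bound.

For the lower bound, let $\tau^{-2}$ be the largest eigenvalue of $\Sigma^*$. Lemma 3 with $W=I$ gives $(1-\varepsilon)\mathbb E(|G_0|-\tau)_+^2\le d\delta^*$, whence $\tau^2\ge(2-o(1))\log(1/\varepsilon)$. Lemma 3 with general $W$ gives $\delta^*\ge\varepsilon\tau^2\kappa$.

In the example, concavity and symmetry let us take $W$ with unit diagonal and off-diagonal entry $w\in(-1,1)$. The objective is then $(1-\rho^2w^2)/(2-2\rho^2w)$, whose supremum is $1/(1+\sqrt{1-\rho^2})$. ∎

## Appendix B: A decoupling lemma

Realize the Gaussian family as a linear function of a standard Gaussian vector $\xi$. Write the $l$th column of $A^{(i)}$ as $J_{il}^T\xi$ and its $k$th row as $L_{ik}^T\xi$. For each $i$, the columns of all the $J_{il}$ together are orthonormal, and the $L_{ik}$ consist of the same columns, regrouped. In an $R$-correlated family, $J_{il}^TJ_{jl}=R_{ij}I_m$ and $L_{ik}^TL_{jk}=R_{ij}I_n$.

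Put $B_i=A^{(i)}/\sqrt n$. All moments of $\|B_i\|_{2\to2}$ are bounded, and with high probability the singular values of $B_i$ lie in $[(1-\sqrt\delta)/2,\,3]$.

For a vector field $h(\xi)$ with Jacobian $\nabla h$, let $\mathsf d(h)=\xi^Th-\operatorname{tr}\nabla h$. For functions and fields that are square integrable together with their weak derivatives, Gaussian integration by parts gives [19, Sec. 1.3]
$$\mathbb E[\varphi\,\mathsf d(h)]=\mathbb E\langle\nabla\varphi,h\rangle,\qquad\mathbb E[\mathsf d(h)\mathsf d(h')]=\mathbb E\langle h,h'\rangle+\mathbb E\operatorname{tr}(\nabla h\nabla h').\tag{9}$$

Call a locally Lipschitz map $v(\xi)$ into $\mathbb R^m$ or $\mathbb R^n$ *tame* if every moment of $\|v\|/\sqrt n$ and of $\|\nabla v\|_{2\to2}$ is bounded in $n$. A matrix with $d$ columns is tame if its columns are. Multiplication by $B_i$ or $B_i^T$ preserves tameness. A tame $v$ satisfies $\mathbb E\|\nabla v\|^2=O(n)$, because $\nabla v$ has rank at most $n$. By the Gaussian Poincaré inequality, tame $v,v'$ satisfy
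$$\operatorname{Var}\big(n^{-1}\langle v,Uv'\rangle\big)=O(1/n),\tag{10}$$
uniformly over deterministic contractions $U$.

For $\lambda(\xi)\in\mathbb R^m$ and $v(\xi)\in\mathbb R^n$, define
$$\mathsf G_i\lambda=n^{-1/2}\big(\mathsf d(J_{il}\lambda)\big)_l\in\mathbb R^n,\qquad\mathsf H_iv=n^{-1/2}\big(\mathsf d(L_{ik}v)\big)_k\in\mathbb R^m.$$
These play the roles of the two Gaussian vectors in Gordon's inequality. Without an index, $B$, $B^T$, $\mathsf G$, and $\mathsf H$ act on a matrix by applying the $i$th operator to the $i$th column. Let $\operatorname{Gr}(V)=n^{-1}\mathbb E\,V^TV$. For $\theta\in(0,1)$, a tilde denotes the smoothing
$$\tilde V(\xi)=\mathbb E_{\xi'}V(\xi\cos\theta+\xi'\sin\theta),$$
where $\xi'$ is an independent copy of $\xi$.

**Lemma 4.** Let $\Lambda\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ be tame.

(a) $\mathbb E\langle B^T\Lambda-\mathsf G\Lambda,V\rangle=\mathbb E\langle\Lambda,\mathsf HV\rangle$.

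(b) In an $R$-correlated family, $\operatorname{Gr}(\mathsf HV)=\delta R\circ\operatorname{Gr}(V)+o(1)$. The diagonal entries of this relation hold in every Gaussian family.

(c) Let $\zeta_l$ be the rows of $\mathsf G\Lambda$, and let $(\Sigma_l)_{ij}=n^{-1}\mathbb E\langle J_{il}\lambda^{(i)},J_{jl}\lambda^{(j)}\rangle$. With $\mathcal W_2$ the quadratic Wasserstein distance,
$$\frac1n\sum_l\mathcal W_2^2\big(\operatorname{law}(\zeta_l),\mathcal N(0,\Sigma_l)\big)\to0.$$

(d) For fixed $\theta$, the matrices $\tilde V$, $\mathsf H\tilde V$, $\tilde\Lambda$, and $\mathsf G\tilde\Lambda$ are tame. Each of $V-\tilde V$, $B(V-\tilde V)$, and $B^T(\Lambda-\tilde\Lambda)$ has mean squared norm at most $O(\theta^2n)+o(n)$, with the $O$-constant independent of $\theta$.

*Proof.* (a) Let $\partial^i_{kl}$ be the derivative along the unit vector representing $A^{(i)}_{kl}$. Both sides equal $n^{-1/2}\sum_{i,k,l}\mathbb E[v^{(i)}_l\partial^i_{kl}\lambda^{(i)}_k]$, the left by definition and the right by (9).

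(b) Apply (9) to $L_{ik}v^{(i)}$ and $L_{jk}v^{(j)}$, sum over $k$, and divide by $n^2$. The inner products give the main term. The trace terms contribute at most
$$n^{-2}\,\mathbb E\sum_k\|\nabla v^{(i)}L_{jk}\|\,\|\nabla v^{(j)}L_{ik}\|\le n^{-2}\,\mathbb E\big[\|\nabla v^{(i)}\|\,\|\nabla v^{(j)}\|\big]=O(1/n).$$

(c) Put $\Gamma_l=\sum_iJ_{il}J_{il}^T$, so that $\sum_l\Gamma_l\preceq dI$. Let $\Pi_l$ project onto the eigenvectors of $\Gamma_l$ with eigenvalue at least $n^{-1/2}$, and let $\Pi_l^\perp=I-\Pi_l$. Then
$$\sum_l\Pi_l\preceq d\sqrt n\,I,\qquad\|\Pi_l^\perp J_{il}\|_{2\to2}^2\le n^{-1/2},\qquad\Pi_l^\perp J_{il}J_{il}^T\Pi_l^\perp\preceq\Gamma_l.$$
Fix $i$, and abbreviate $\lambda=\lambda^{(i)}$ and $\bar\lambda_l=\mathbb E[\lambda\mid\Pi_l^\perp\xi]$. Decompose $J_{il}\lambda=h_{il}+h'_{il}+h''_{il}$, where
$$h_{il}=\Pi_lJ_{il}\bar\lambda_l,\qquad h'_{il}=\Pi_lJ_{il}(\lambda-\bar\lambda_l),\qquad h''_{il}=\Pi_l^\perp J_{il}\lambda.$$

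The conditional Poincaré inequality gives $\mathbb E\|h'_{il}\|^2\le\mathbb E\|\nabla\lambda\,\Pi_l\|^2$. Since $\nabla\bar\lambda_l\,\Pi_l=0$, cyclicity of the trace gives $\operatorname{tr}((\nabla h'_{il})^2)\le\|\nabla\lambda\,\Pi_l\|^2$. Similarly,
$$\|h''_{il}\|^2\le n^{-1/2}\|\lambda\|^2,\qquad\operatorname{tr}((\nabla h''_{il})^2)\le\operatorname{tr}(\nabla\lambda\,\Gamma_l\nabla\lambda^T).$$
Summing over $l$ and using (9),
$$\sum_l\mathbb E\big[\|h'_{il}\|^2+\|h''_{il}\|^2+\mathsf d(h'_{il})^2+\mathsf d(h''_{il})^2\big]=O(n^{3/2}).\tag{11}$$

We may therefore replace $\zeta_l$ by $n^{-1/2}(\mathsf d(h_{il}))_i=n^{-1/2}(\xi^Th_{il})_i$, at an average squared error of $O(n^{-1/2})$. Given $\Pi_l^\perp\xi$, this vector is centered Gaussian with covariance $\hat\Sigma_l=n^{-1}(\langle h_{il},h_{jl}\rangle)_{ij}$. By (10), (11), and Cauchy–Schwarz, $n^{-1}\sum_l\mathbb E\|\hat\Sigma_l-\Sigma_l\|\to0$. The claim follows from $\|\hat\Sigma_l^{1/2}-\Sigma_l^{1/2}\|^2\le d\,\|\hat\Sigma_l-\Sigma_l\|$.

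(d) Integration by parts in $\xi'$ gives
$$\mathsf H_i\tilde v=B_i\tilde v-\cot\theta\ \mathbb E_{\xi'}\big[B_i(\xi')\,v(\xi\cos\theta+\xi'\sin\theta)\big],$$
and the transposed formula holds for $\mathsf G_i\tilde\lambda$. Tameness follows from the inequalities of Jensen and Hölder. The Hermite expansion gives $\mathbb E\|v-\tilde v\|^2\le(1-\cos\theta)\mathbb E\|\nabla v\|^2$. After multiplication by $B_i$ or $B_i^T$, the event $\|B_i\|_{2\to2}>3$ contributes only $o(n)$. ∎

## Appendix C: Proofs of Theorems 1, 3, and 4

For $t\ge1$, let $\mathcal K_l=\{tu_l\}$ if $l\in\mathcal S$, and $\mathcal K_l=\mathcal B$ otherwise. When $t=1$, $X$ solves LOPT exactly if there is a $\Lambda$ such that the $l$th row of $B^T\Lambda$ lies in $\mathcal K_l$ for every $l$.

We work with a regularized certificate. For $\mu>0$, let $\Lambda$ minimize
$$\sum_l\operatorname{dist}_I^2(z_l,\mathcal K_l)+\mu\|\Lambda\|^2,\qquad Z=B^T\Lambda.\tag{12}$$
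Let $v_l$ be $z_l$ minus its Euclidean projection onto $\mathcal K_l$. Stationarity and comparison with $\Lambda=0$ give
$$BV=-\mu\Lambda,\qquad\|V\|^2+\mu\|\Lambda\|^2\le t^2n.\tag{13}$$
The projection inequality then shows that, for any $f_l\in\mathcal K_l$,
$$\sum_l\langle f_l,v_l\rangle\le\langle Z-V,V\rangle=-\mu\|\Lambda\|^2-\|V\|^2.\tag{14}$$

Changing $\xi$ to $\xi'$ changes each $B_i$ by at most $\|\xi-\xi'\|/\sqrt n$ in norm. Strong convexity of (12), together with (13), gives
$$\mu\|\Lambda(\xi)-\Lambda(\xi')\|\le t\big(1+\mu^{-1/2}\max_i\|B_i(\xi')\|_{2\to2}\big)\|\xi-\xi'\|.$$
Hence $\Lambda$ and $V$ are tame.

### A. Failure below the threshold

Take $t=1$ and an $R$-correlated family. Suppose that, along a subsequence, $X$ solves LOPT with probability bounded away from zero. We show that $\delta\ge\delta^*$.

With high probability, any exact certificate has squared norm at most $c_0n$, where $c_0=4/(1-\sqrt\delta)^2$. So the minimum of (12) is at most $\mu c_0n$ with probability bounded away from zero. By (10),
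$$n^{-1}\mathbb E\|V\|^2\le\mu c_0+o(1),\qquad n^{-1}\mathbb E\|\Lambda\|^2\le c_0+o(1).$$
By Lemma 4(d), we can fix $\theta$ so small that the rows $z'_l$ of $B^T\tilde\Lambda$ satisfy
$$n^{-1}\sum_l\mathbb E\operatorname{dist}_I^2(z'_l,\mathcal K_l)\le2\mu c_0+o(1).\tag{15}$$

Let $F=B^T\tilde\Lambda-\mathsf G\tilde\Lambda$, which is tame. Put $Q=\operatorname{Gr}(F)$, $P=\operatorname{Gr}(\tilde\Lambda)$, and $\Sigma=R\circ P$. Fix $W\succ0$, with $N$ and $M$ as in Appendix A. Lemma 4(a), Cauchy–Schwarz, and Lemma 4(b) give
$$\langle M,Q\rangle=n^{-1}\mathbb E\langle\tilde\Lambda,\mathsf H(FM)\rangle\le\langle N,P\rangle^{1/2}\big(\delta\langle N^{-1},R\circ(MQM)\rangle+o(1)\big)^{1/2}.$$
Since $R\circ N^{-1}=M^{-1}$ and $\langle N,P\rangle=\langle W,\Sigma\rangle$, it follows that
$$\langle M,Q\rangle\le\delta\langle W,\Sigma\rangle+o(1).\tag{16}$$

In Lemma 4(c) for $\tilde\Lambda$, all $\Sigma_l$ equal $\Sigma$. Hence the rows $\zeta_l$ of $\mathsf G\tilde\Lambda$ satisfy
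$$n^{-1}\sum_l\mathbb E\operatorname{dist}_M^2(\zeta_l,\mathcal K_l)=D(\Sigma,M)+o(1).\tag{17}$$
The triangle inequality and (15)–(17) yield
$$D(\Sigma,M)^{1/2}\le(\delta\langle W,\Sigma\rangle)^{1/2}+(2\mu c_0\|M\|)^{1/2}+o(1).$$
As $\operatorname{tr}\Sigma\le c_0+o(1)$, we can pass to subsequential limits, first as $n\to\infty$ and then as $\mu\to0$. We obtain a $\Sigma$ with $D(\Sigma,M)\le\delta\langle W,\Sigma\rangle$. It is nonzero because $\langle M,C\rangle>0$. Since $W$ was arbitrary, $\delta\ge\delta^*$.

For an arbitrary Gaussian family, take $W=N=M$ diagonal and $\Sigma=\operatorname{diag}P$. Then (16) needs only the diagonal part of Lemma 4(b). Every $\Sigma_l$ has the same diagonal as $P$, so (17) holds with "$\ge$" by Lemma 1. The same argument gives $\delta\ge\Psi(\operatorname{diag}C)$.

### B. An approximate certificate above the threshold

Consider an $R$-correlated family with $\delta>\delta^*$, and fix $t>1$ with $t^2\delta^*\le\delta$. We prove
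$$\limsup_n\ n^{-1}\mathbb E\|V\|^2\le\tfrac14\mu\operatorname{tr}\Sigma^*.\tag{18}$$
Fix $\theta$. Pass to a subsequence that attains the limit superior and along which $\operatorname{Gr}(\tilde V)$ converges to some $Q$. Then $\operatorname{Gr}(\mathsf H\tilde V)\to Y:=\delta R\circ Q$.

Let $T\in\mathbb R^{d\times d}$ maximize $2\langle T,Y\rangle$ subject to the convex constraint
$$\Sigma:=R\circ(T^TYT)\preceq\Sigma^*.$$
For a multiplier $W\succ0$, the dual function is $\langle W,\Sigma^*\rangle+\langle N^{-1},Y\rangle$. The constraint bounds $Y^{1/2}T$, so the maximum is attained. There is no duality gap: apply Slater's theorem with $\Sigma^*+\eta I$, and let $\eta\downarrow0$ using the same boundedness. Definite multipliers suffice, since adding $\eta I$ to $W$ raises the dual function by at most $\eta\operatorname{tr}\Sigma^*$. Hence some $W\succ0$, with $M=M_R(W)$, satisfies
$$2\langle T,Y\rangle\ge\langle W,\Sigma^*\rangle+\delta\langle M^{-1},Q\rangle-\theta.\tag{19}$$

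The matrix $\Lambda'=(\mathsf H\tilde V)T$ is tame, and $n^{-1}\mathbb E\|\Lambda'\|^2\to\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma^*$. Let $\zeta_l$ be the rows of $-\mathsf G\Lambda'$, and let $f_l$ be the point of $\mathcal K_l$ nearest to $\zeta_l$ in the metric $M$. By Lemma 4(a),
$$\langle T,Y\rangle+o(1)=\frac1n\mathbb E\sum_l\langle\zeta_l-f_l,\tilde v_l\rangle+\frac1n\mathbb E\Big[\langle\Lambda',B\tilde V\rangle+\sum_l\langle f_l,\tilde v_l\rangle\Big].\tag{20}$$

Lemma 4(c), monotonicity of $D$ in $\Sigma$, and Lemma 3 give
$$n^{-1}\sum_l\mathbb E\operatorname{dist}_M^2(\zeta_l,\mathcal K_l)\le t^2D(\Sigma,M)+o(1)\le\delta\langle W,\Sigma^*\rangle+o(1).$$
Using $2\langle a,b\rangle\le\delta^{-1}a^TMa+\delta b^TM^{-1}b$ and (19), the first term on the right of (20) is at most $\langle T,Y\rangle+\theta/2+o(1)$.

In the second term, replace $\tilde V$ by $V$. By Lemma 4(d), this costs $O(\theta)+o(1)$, with a constant independent of $\theta$. By (13) and (14), the bracket is then at most
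$$-\mu\langle\Lambda',\Lambda\rangle-\mu\|\Lambda\|^2-\|V\|^2\le\tfrac14\mu\|\Lambda'\|^2-\|V\|^2.$$
Substituting in (20) and letting $\theta\to0$ proves (18).

For a columnwise independent family with $\delta>\Psi(\operatorname{diag}C)$, take $R=I$. Let $\Sigma^*=p$ be given by (8) for $c=\operatorname{diag}C$ and $\delta'=\Psi(c)$. Let $Y=\delta\operatorname{diag}Q$, and take $T$ diagonal with $T_{ii}=(p_i/Y_{ii})^{1/2}$, or $T_{ii}=0$ if $Y_{ii}=0$. Then (19) holds for a diagonal $W$, because $2\sqrt{p_iY_{ii}}=\inf_{w>0}(wp_i+Y_{ii}/w)$. Only the diagonal part of Lemma 4(b) is needed. The $\Sigma_l$ are bounded, and all but $o(n)$ of them equal $T^TYT+o(1)$. The proof of (18) therefore applies unchanged.

### C. Exact and stable recovery

Gordon's theorem [10] states that, for a standard Gaussian $m\times n$ matrix $A$, a set $\mathcal T$ of unit vectors, and $g\sim\mathcal N(0,I_n)$,
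$$\inf_{v\in\mathcal T}\|Av\|\ge\sqrt{m-1}-\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle-a$$
with probability at least $1-e^{-a^2/2}$. For the unit vectors with $\|v_{\mathcal S^c}\|_1\le\eta\sqrt n$ and any $\tau>0$, the expectation is at most
$$\sqrt s+\tau\eta\sqrt n+\sqrt{n\,\mathbb E(|G_0|-\tau)_+^2}.$$
Since $\delta>\varepsilon$, we can take $\tau$ large and then $\eta$ small. We obtain a constant $c_1$ such that, with high probability, $\|v\|\le c_1(\|v_{\mathcal S^c}\|_1/\sqrt n+\|B_iv\|)$ for all $v$ and $i$. By Minkowski's inequality, every $\Delta\in\mathbb R^{n\times d}$ then satisfies
$$\|\Delta\|\le c_1\big(b/\sqrt n+\|B\Delta\|\big),\qquad b:=\sum_{l\notin\mathcal S}\|\Delta_l\|.\tag{21}$$

The rows of $Z-V$ lie in the $\mathcal K_l$, so
$$t\sum_{l\in\mathcal S}\langle u_l,\Delta_l\rangle+b\ge\langle Z-V,\Delta\rangle\ge-\|\Lambda\|\,\|B\Delta\|-\|V\|\,\|\Delta\|.$$
By convexity, $\|X+\Delta\|_{2,1}-\|X\|_{2,1}\ge\sum_{l\in\mathcal S}\langle u_l,\Delta_l\rangle+b$. Therefore
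$$\|X+\Delta\|_{2,1}-\|X\|_{2,1}\ge(1-1/t)\,b-\|V\|\,\|\Delta\|-\|\Lambda\|\,\|B\Delta\|.$$
By (18) and (10), we can fix $\mu$ so that $\|V\|\le(1-1/t)\sqrt n/(2c_1)$ with high probability. With (13) and (21), this gives constants $c_2,c_3>0$ such that, with high probability and for all $\Delta$,
$$\|X+\Delta\|_{2,1}-\|X\|_{2,1}\ge c_2\sqrt n\,\|\Delta\|-c_3\sqrt n\,\|B\Delta\|.\tag{22}$$
Taking $B\Delta=0$ shows that $X$ is the unique solution of LOPT. This completes the proofs of Theorems 1 and 3.

If $X+\Delta$ solves POPT and $r=\sqrt n\,\|B\Delta\|$, comparison with $X$ gives $\gamma(\|X+\Delta\|_{2,1}-\|X\|_{2,1})\le\sigma r-r^2/2$. By (22),
$$\gamma c_2\sqrt n\,\|\Delta\|\le(\sigma+c_3\gamma)r-r^2/2\le(\sigma+c_3\gamma)^2/2,$$
which is the bound in Theorem 4. For zero noise, the $\ell_2/\ell_1$-norm of every solution of POPT is at most the optimal value of LOPT. Below the threshold, this value is strictly smaller than $\|X\|_{2,1}$ with high probability, which proves the last assertion. ∎

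## References

[1] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

[2] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, 2005.

[3] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, 2010.

[4] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[5] M. Stojnic, "Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds," arXiv:1304.0001, 2013.

[6] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," arXiv:1111.1041, 2011.

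[7] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, 2011.

[8] W. Wang, Y. Liang, and E. P. Xing, "Sharp threshold for multivariate multi-response linear regression via block regularized Lasso," arXiv:1307.7993, 2013.

[9] G. Hannak, A. Perelli, N. Goertz, G. Matz, and M. E. Davies, "Performance analysis of approximate message passing for distributed compressed sensing," arXiv:1712.04893, 2017.

[10] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[11] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," *COLT*, 2015.

[12] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A novel Gaussian min-max theorem and its applications," preprint, 2024.

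[13] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová, "Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions," *NeurIPS*, 2021.

[14] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021; and "Debiasing convex regularized estimators and interval estimation in linear models," *Ann. Statist.*, 2023.

[15] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[16] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[17] R. B. Bapat and V. S. Sunder, "On majorization and Schur products," *Linear Algebra Appl.*, 1985.

[18] K. Fan, I. Glicksberg, and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, 1957.

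[19] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
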